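# Smooth level-set functions for state-constrained control problems with lower semicontinuous data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon deterministic control problems with state constraints. Altarovici, Bokanowski and Zidani showed that, for Lipschitz data and compact convex velocity sets, the epigraph of the value function is a sublevel set of a Lipschitz viscosity solution of a Hamilton-Jacobi equation. We weaken the hypotheses of this theorem and strengthen its conclusion. The Lagrangian and the final cost are only assumed to be extended-valued and lower semicontinuous, with convexity in the velocity and a growth condition of Tonelli type. We then write an explicit Hamilton-Jacobi equation, with a viscosity that vanishes together with the unknown, which has exactly one bounded nonnegative classical solution. This solution is $C^\infty$ away from the initial hyperplane, with bounds independent of the data. Up to an explicit shift of the cost variable, its zero set is exactly the epigraph. No controllability is assumed, and no parameter is sent to zero.

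**Mathematics Subject Classification.** 49L20, 49L25, 35K65, 35B65, 93B03.

**Keywords and phrases.** State constraints, Bolza problem, level-set approach, Hamilton-Jacobi equations, classical solutions.

## 1. Introduction

This paper is about describing the value function of a state-constrained control problem by a well-posed partial differential equation. Given a horizon $T>0$ and a closed set $\mathcal K\subset\mathbb R^d$, the model problem is

$$
\vartheta(t,x)=\inf\Big\{\int_t^T\ell(s,y,\alpha)\,ds+\varphi(y(T))\ \Big|\ \dot y=f(s,y,\alpha),\ y(t)=x,\ y([t,T])\subset\mathcal K\Big\},\tag{1.1}
$$

where the control $\alpha$ is measurable with values in a compact set $\mathcal A$. The function $\vartheta$ may be discontinuous and may take the value $+\infty$.

The Bellman equation on $\mathcal K$ determines $\vartheta$ under an inward pointing condition [25] or an outward pointing condition [17]. For discontinuous or extended-valued data, the uniqueness theorems use other structure: locally bounded autonomous Lagrangians [15], a Lipschitz dependence of the Hamiltonian on the state [24], or stratifications with normal controllability [5]. Viability theory [2, 12] allows upper semicontinuous dynamics and needs no controllability. It singles out the epigraph of $\vartheta$ by a maximality property.

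Altarovici, Bokanowski and Zidani [1], building on [6, 8], took another route. Let $g$ be Lipschitz with $\mathcal K=\{g\le0\}$, and let $w^g(t,x,z)$ be the infimum over all controls of

$$\max\Big\{\int_t^T\ell\,ds+\varphi(y(T))-z,\ \max_{[t,T]}g(y)\Big\}.$$

Suppose that $f,\ell,\varphi$ are Lipschitz in $(t,x)$ and that the sets $(f,\ell)(t,x,\mathcal A)$ are convex. Then $\vartheta(t,x)\le z$ if and only if $w^g(t,x,z)\le0$, and $w^g$ is the unique viscosity solution of an obstacle problem [1, Thm. 3.1, Props. 3.3 and 3.4]. The method has since been carried over to diffusions [9], games [18] and mean-field control [19]. See [11] for a survey, and [20] for a recent examination of the convexity and closedness assumptions. In these works the dynamics are at least locally Lipschitz in the state, and the level-set function is in general not differentiable.

We improve the theorem of [1] in two ways.

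* **Hypotheses.** We treat every Bolza problem whose data are lower semicontinuous, convex in the velocity, and satisfy the growth condition (B3) below. This includes the setting of [1], and also discontinuous dynamics and costs, mixed constraints and unbounded controls.
* **Conclusion.** The level-set function is $C^\infty$, and it is the unique bounded nonnegative classical solution of an explicit equation (Theorem 3.1).

Any closed set is the zero set of some smooth function. The point here is that the function is determined by an equation whose coefficients are local expressions in the data. We know of no earlier result of this kind, even for smooth data. The price is that the equation is of second order and evolves in the cost variable. A first-order statement, closer in form to [1], also holds under our hypotheses (Proposition 3.3).

The construction lets the unknown set the scale of its own regularization. Where the unknown has size $r$, in a suitable scale, the dynamics are enlarged and mollified at distance $r$, and a viscosity of order $r^4$ is added. This is enough to smooth the solution, and too little to move its zero set.

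Several ingredients are known.

* Using the cost as a new time is classical; see [13].
* Enlarging the dynamics before mollifying is used in [14, 22] to produce smooth solutions of differential *inequalities*.
* That a diffusion coefficient vanishing with the solution can leave supports unchanged, and can also destroy uniqueness, is known for $u_t=u\Delta u$ and related equations [7, 16].
* Modifications of the level-set equation that preserve a smooth interface, with $C^2$ regularity near it, are studied in [10].
* Our uniqueness proof adapts the doubling argument for continuous dependence estimates [21].

Section 2 gives the assumptions and reduces the problem to a reachability question. The main results are stated in Section 3. Section 4 constructs the smooth solution, and Section 5 identifies its zero set. Section 6 contains examples and comments. Uniqueness is proved in Appendix A.

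## 2. Problem formulation

### 2.1. Statement of the control problem

We absorb the dynamics and the constraints in a Lagrangian $L:[0,T]\times\mathbb R^d\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and a final cost $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. Set

$$
\vartheta(t,x):=\inf\Big\{\int_t^TL(s,y,\dot y)\,ds+\varphi(y(T))\ \Big|\ y\in W^{1,1}([t,T];\mathbb R^d),\ y(t)=x\Big\}.\tag{2.1}
$$

Our assumptions are the following.

**(B1)** $L$ and $\varphi$ are lower semicontinuous.

**(B2)** $L(t,x,\cdot)$ is convex for every $(t,x)$.

**(B3)** There is $c\ge0$ such that $\varphi(x)\ge-c(1+|x|)$ and, for every $M\ge1$, there is a constant $C_M$ with

$$L(t,x,v)\ge M(|v|-c|x|)-C_M\qquad\text{for all }(t,x,v).$$

**Lemma 2.1.** *In (1.1), let $f,\ell,\varphi$ be continuous and bounded in norm by $c_1(1+|x|)$, and let the sets $(f,\ell)(t,x,\mathcal A)$ be convex. Then (1.1) is a problem (2.1) satisfying (B1)–(B3). In particular this is so under assumptions (A1)–(A4) of [1].*

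*Proof.* For $x\in\mathcal K$ put $L(t,x,v)=\min\{\ell(t,x,a):a\in\mathcal A,\ f(t,x,a)=v\}$, with $\min\emptyset=+\infty$. For $x\notin\mathcal K$ set $L$ and $\varphi$ equal to $+\infty$. Compactness of $\mathcal A$ gives (B1), and the convexity assumption gives (B2). Condition (B3) holds with $c=2c_1$ and $C_M=(M+1)c_1$.

An arc of finite cost stays in the closed set $\mathcal K$. By Filippov's selection lemma it has a measurable control with $f=\dot y$ and $\ell=L$ a.e. So the two values agree. □

### 2.2. Reduction to a reachability problem

Let $B$ be the open unit ball of $\mathbb R^N$. We consider set-valued maps on $\mathbb R^N$ such that

**(F)** $F$ has closed graph and convex values, and $0\in F(\xi)\subset\bar B$ for all $\xi$.

A *trajectory* is a Lipschitz arc with $\dot\gamma\in F(\gamma)$ a.e. For a nonempty closed target $\mathcal C$ and $\sigma\ge0$, the backward reachable set is

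$$\mathcal R(\sigma):=\{\gamma(0):\ \gamma\text{ is a trajectory on }[0,\sigma],\ \gamma(\sigma)\in\mathcal C\}.$$

For $r\ge0$ we define the enlarged dynamics and their Hamiltonian:

$$
F(\xi,r):=\operatorname{co}\bigcup_{|\eta-\xi|\le r}F(\eta),\qquad h(\xi,r,P):=\max_{V\in F(\xi,r)}(-P\cdot V).
$$

The sets $F(\xi,r)$ are compact. The function $h$ is upper semicontinuous, and it is sublinear and 1-Lipschitz in $P$. The next lemma is the usual convergence theorem for differential inclusions [3].

**Lemma 2.2.** *Assume (F). Let $\gamma_n:[0,\sigma]\to\mathbb R^N$ be 1-Lipschitz arcs starting from $\xi$, with $\dot\gamma_n\in F(\gamma_n,r_n)+r_n\bar B$ a.e., where the measurable functions $r_n:[0,\sigma]\to[0,1]$ tend to $0$ a.e. Then a subsequence converges uniformly to a trajectory.*

*Proof.* Let $\gamma$ be a uniform limit of a subsequence. Upper semicontinuity of $h$ and Fatou's lemma give

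$$-P\cdot(\gamma(b)-\gamma(a))\le\int_a^bh(\gamma,0,P)\,ds\qquad\text{for all }P\text{ and }a<b.$$

Differentiate for $P$ in a countable dense set, and use the convexity of $F(\gamma(s))$. □

We now normalize (2.1). Put $\langle x\rangle=(1+|x|^2)^{1/2}$, $m(t)=(2c+1)e^{2c(T-t)}$ and $C_*=\max(C_1,C_{m(0)+1})$. Define

$$
\psi(t,x):=-m(t)\langle x\rangle-(C_*+1)(T-t),\tag{2.2}
$$

$$
\tilde L:=L+\partial_t\psi+D_x\psi\cdot v,\qquad\tilde\varphi:=\varphi-\psi(T,\cdot).
$$

By convex combination, (B3) holds with the constant $C_*$ for all $M\in[1,m(0)+1]$. Taking $M=m(t)+1$, we get

$$
\tilde L\ge|v|-(m+1)c|x|+2cm\langle x\rangle+1\ge1+|v|,\qquad\tilde\varphi\ge1.\tag{2.3}
$$

The value function for the data $(\tilde L,\tilde\varphi)$ is $\vartheta-\psi$. In particular $\vartheta\ge\psi+1$.

Let $N=d+1$ and $\xi=(t,x)$. Define

$$
F^{\rm run}(\xi):=\{0\}\cup\{(a,q):a>0,\ a\tilde L(t,x,q/a)\le1\}\quad\text{for }0\le t\le T,
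$$

$$
F^{\rm end}(\xi):=[0,1/\tilde\varphi(x)]\times\{0\}\quad\text{for }t\ge T.
$$

Both maps are set equal to $\{0\}$ for the other values of $t$. Finally let

$$
F:=\operatorname{co}(F^{\rm run}\cup F^{\rm end}),\qquad\mathcal C:=\{t\ge T+1\}.\tag{2.4}
$$

For instance, for $0\le t<T$ we have $h(\xi,0,(p_0,p))=\sup_v\,(-p_0-p\cdot v)_+/\tilde L(t,x,v)$.

**Lemma 2.3.** *Assume (B1)–(B3). The map (2.4) satisfies (F). For $(t,x)\in[0,T]\times\mathbb R^d$ and $\sigma\ge0$,*

$$\vartheta(t,x)-\psi(t,x)\le\sigma\iff(t,x)\in\mathcal R(\sigma).$$

*Proof.* The function $(a,q)\mapsto a\tilde L(t,x,q/a)$ is convex and positively homogeneous on $\{a>0\}$. Hence $F^{\rm run}$ has convex values, and they lie in $\bar B$ by (2.3).

Consider a convergent sequence $(\xi_n,a_n,q_n)$ in the graph of $F^{\rm run}$. If $\lim a_n>0$, the limit is in the graph by (B1). If $a_n\to0$, then (B3) gives $(M-m(0))\lim|q_n|\le1$ for every $M$, so $q_n\to0$. Thus the graph is closed. The map $F^{\rm end}$ has closed graph because $1/\tilde\varphi$ is upper semicontinuous. This proves (F). Note that $0$ is the only element of $F(\xi)$ whose first component vanishes.

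*From arcs to trajectories.* Let $y$ have finite cost $J$ for $(\tilde L,\tilde\varphi)$. Let $\tau$ be the inverse of the absolutely continuous function $\theta\mapsto\int_t^\theta\tilde L(s,y,\dot y)\,ds$. By (2.3), $\gamma=(\tau,y\circ\tau)$ is 1-Lipschitz, and $\dot\gamma=(1,\dot y)/\tilde L\in F(\gamma)$ a.e.

Continue from $(T,y(T))$ with the velocity $(1/\tilde\varphi(y(T)),0)$. The arc reaches $\mathcal C$ at time $J$, and can then rest there. If $\vartheta-\psi\le\sigma$, apply this to a minimizing sequence and restrict the trajectories to $[0,\sigma]$. Lemma 2.2 gives $(t,x)\in\mathcal R(\sigma)$.

*From trajectories to arcs.* Let $\gamma=(\tau,\bar y)$ be a trajectory from $(t,x)$ with $\gamma(\sigma)\in\mathcal C$. Then $\tau$ is nondecreasing, and $\dot{\bar y}=0$ a.e. on $\{\dot\tau=0\}$. Write $\{\tau=T\}=[s_1,s_2]$. The function $\bar y$ is constant on $[s_1,\sigma]$, and $\dot\tau\le1/\tilde\varphi(\bar y(s_1))$ a.e. on $[s_2,\sigma]$. Hence $\tilde\varphi(\bar y(s_1))\le\sigma-s_2$.

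For $\theta\in[t,T]$, let $v(\theta)=\dot{\bar y}(s)/\dot\tau(s)$ at $s=\min\tau^{-1}(\theta)$ if these derivatives exist and $\dot\tau(s)>0$. Otherwise let $v(\theta)=0$. Then $v$ is Borel and $v(\tau)\dot\tau=\dot{\bar y}$ a.e. on $[0,s_1]$. The substitution $\theta=\tau(s)$ shows that $v$ is integrable, that $y(\theta):=x+\int_t^\theta v$ satisfies $y\circ\tau=\bar y$ on $[0,s_1]$, and that

$$
\int_t^T\tilde L(\theta,y,\dot y)\,d\theta=\int_{[0,s_1]\cap\{\dot\tau>0\}}\dot\tau\,\tilde L(\gamma,\dot{\bar y}/\dot\tau)\,ds\le s_1 .
$$

So the cost of $y$ is at most $s_1+\sigma-s_2\le\sigma$. □

## 3. Characterization of the epigraph

### 3.1. Auxiliary equation. Main result

Let $F$ satisfy (F). Fix once and for all a smooth probability density $\varrho$ with compact support in $(2,3)\times B\times B$. For $r,e\ge0$ set

$$
\mathcal H(\xi,P;r,e):=2e+\int h(\xi+r\zeta,\ \kappa r,\ P+eQ)\,\varrho(\kappa,\zeta,Q)\,d\kappa\,d\zeta\,dQ.\tag{3.1}
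$$

Thus $\mathcal H(\xi,P;0,0)$ is the Hamiltonian of $F$. Let

$$\Phi(r):=\int_0^re^{-1/s}\,ds,\qquad\Psi:=\Phi^{-1},\qquad\nu:=\frac1{24N},\qquad w_0:=\min(1,\operatorname{dist}(\cdot,\mathcal C)).$$

The function $\Phi$ is a smooth convex bijection of $[0,\infty)$, and all its derivatives vanish at $0$. The auxiliary problem is

$$
\partial_\sigma u+\mathcal H\big(\xi,Du;\ \Psi(u),\ \Psi(u)\,\Phi'(\Psi(u))\big)=\nu\,\Psi(u)^4\,\Delta u\quad\text{in }(0,\infty)\times\mathbb R^N,\tag{3.2a}
$$

$$
u(0,\cdot)=\Phi(w_0).\tag{3.2b}
$$

Here $D$ and $\Delta$ act on $\xi$. By a *classical solution* we mean a bounded continuous function $u\ge0$ on $[0,\infty)\times\mathbb R^N$ such that $\partial_\sigma u$, $Du$ and $D^2u$ are continuous for $\sigma>0$ and the equation holds at every point.

**Theorem 3.1.** *Assume (B1)–(B3). Let $\psi$, $F$ and $\mathcal C$ be given by (2.2) and (2.4).*

*(i) Problem (3.2) has exactly one classical solution $u$.*

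*(ii) The function $u$ belongs to $C^\infty((0,\infty)\times\mathbb R^{d+1})$. For $\sigma_1>0$, its derivatives of order $k$ are bounded on $\{\sigma\ge\sigma_1\}$ by a constant depending only on $d$, $k$ and $\sigma_1$.*

*(iii) For $(t,x)\in[0,T]\times\mathbb R^d$ we have $\vartheta(t,x)\ge\psi(t,x)+1$ and, for all $z>\psi(t,x)$,*

$$\vartheta(t,x)\le z\iff u\big(z-\psi(t,x),\,t,\,x\big)=0 .$$

*Consequently $\vartheta(t,x)=\psi(t,x)+\min\{\sigma>0:u(\sigma,t,x)=0\}$, with $\min\emptyset=+\infty$.*

### 3.2. Backward reachable sets

By Lemma 2.3, Theorem 3.1 is a case of the next result, which also explains the positive values of $u$. Let $\omega(\sigma,\xi)$ be the infimum of the numbers $r\ge0$ for which some Lipschitz arc satisfies

$$
\gamma(0)=\xi,\qquad\dot\gamma\in F(\gamma,r)\ \text{ a.e. on }[0,\sigma],\qquad w_0(\gamma(\sigma))\le r.\tag{3.3}
$$

Thus $\omega$ is the least tolerance with which the target can be reached. It is a maximum cost in the spirit of [1, 6]. By Lemma 2.2, $\omega(\sigma,\xi)=0$ if and only if $\xi\in\mathcal R(\sigma)$.

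**Theorem 3.2.** *Let $F$ satisfy (F), and let $\mathcal C\subset\mathbb R^N$ be nonempty and closed.*

*(i) Problem (3.2) has exactly one classical solution $u$. The function $\Psi(u)$ is at most $1$ and is 1-Lipschitz in $\xi$.*

*(ii) The function $u$ is $C^\infty$ for $\sigma>0$. Its derivatives of order $k$ are bounded on $\{\sigma\ge\sigma_1\}$ in terms of $N$, $k$ and $\sigma_1>0$ only.*

*(iii) We have*

$$\tfrac1{20}\,e^{-4\sigma}\,\omega\le\Psi(u)\le2\,\omega.\tag{3.4}$$

*In particular $\{u(\sigma,\cdot)=0\}=\mathcal R(\sigma)$ for every $\sigma\ge0$.*

*(iv) If $u'$ is the solution for a second such pair $(F',\mathcal C')$, then, with $d_H$ the Hausdorff distance,*

$$\|\Psi(u(\sigma,\cdot))-\Psi(u'(\sigma,\cdot))\|_\infty\le17^{1+24\sigma}\big(d_H(\operatorname{gr}F,\operatorname{gr}F')+d_H(\mathcal C,\mathcal C')\big).$$

The proof occupies Sections 4 and 5 and Appendix A. Before starting it, we record the first-order counterpart, in which the dynamics are penalized together with the constraints.

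**Proposition 3.3.** *Under the assumptions of Theorem 3.2, let $\rho(\xi,V)=\operatorname{dist}((\xi,V),\operatorname{gr}F)$ and*

$$\mathcal V(\sigma,\xi):=\inf\Big\{\int_0^\sigma\rho(\gamma,\dot\gamma)\,ds+w_0(\gamma(\sigma))\ \Big|\ \gamma(0)=\xi,\ |\dot\gamma|\le1\Big\}.$$

*On each strip $[0,S]\times\mathbb R^N$, the function $\mathcal V$ is Lipschitz and is the unique bounded uniformly continuous viscosity solution of*

$$\partial_\sigma\mathcal V+\max_{|V|\le1}\big(-V\cdot D\mathcal V-\rho(\xi,V)\big)=0,\qquad\mathcal V(0,\cdot)=w_0 .$$

*Moreover $\{\mathcal V(\sigma,\cdot)=0\}=\mathcal R(\sigma)$. So under (B1)–(B3), Theorem 3.1(iii) holds with $\mathcal V$ in place of $u$.*

*Proof.* This is an unconstrained problem with bounded Lipschitz data, so the first assertion is standard [4, Chap. III]. Clearly $\mathcal V(\sigma,\cdot)=0$ on $\mathcal R(\sigma)$. Conversely, if $\mathcal V(\sigma,\xi)=0$, take a minimizing sequence along which $r_n:=\rho(\gamma_n,\dot\gamma_n)\to0$ a.e., and apply Lemma 2.2. □

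### 3.3. Properties of the Hamiltonian

Write $H(\xi,r,P):=\mathcal H(\xi,P;r,r)$.

**Lemma 3.4.** *Assume (F).*

*(a) $\mathcal H$ is positively 1-homogeneous in $(P,e)$, and convex and 1-Lipschitz in $P$. Increasing $e$ by $\delta$ increases $\mathcal H$ by an amount in $[\delta,3\delta]$.*

*(b) $h(\xi,r,P)+r\le H(\xi,r,P)\le h(\xi,4r,P)+3r$.*

*(c) If $|\xi-\xi'|\le r'-r$, then $H(\xi',r',P)\ge H(\xi,r,P)+r'-r$.*

*(d) $H$ is smooth for $r>0$, and $|\partial^\beta H|\le C_{N,\beta}\,r^{-|\beta|}(|P|+r)$.*

*(e) For $r>0$,*

$$\partial_rH\ge1+|D_\xi H|,\qquad-D_PH\in F(\xi,4r),\qquad H-P\cdot D_PH\le3r.$$

*Proof.* Part (a) is read off (3.1). Part (b) follows from the inclusions $\bar B(\xi,r)\subset\bar B(\xi+r\zeta,\kappa r)\subset\bar B(\xi,4r)$.

For (c), note that $|\xi-\xi'+(r-r')\zeta|\le\kappa(r'-r)$. Hence $\bar B(\xi+r\zeta,\kappa r)\subset\bar B(\xi'+r'\zeta,\kappa r')$, and we conclude with (a).

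For (d), write

$$
H=2r+r^{-2N-1}\int h(\eta,\varsigma,P')\,\varrho\Big(\frac\varsigma r,\frac{\eta-\xi}r,\frac{P'-P}r\Big)\,d\varsigma\,d\eta\,dP'
$$

and differentiate the kernel.

The first inequality in (e) is the infinitesimal form of (c). Sublinearity of $h$ gives $D_PH\cdot P'\le h(\xi,4r,P')$ for all $P'$, which is the inclusion. Convexity gives $H-P\cdot D_PH\le H(\xi,r,0)\le3r$. □

We have $\Phi''(r)=\Phi'(r)/r^2$. By homogeneity, on the set where $u=\Phi(w)>0$, equation (3.2a) is therefore equivalent to

$$
\partial_\sigma w+H(\xi,w,Dw)=\nu\big(w^4\Delta w+w^2|Dw|^2\big).\tag{3.5}
$$

## 4. Existence and regularity

We use three standard facts on parabolic equations.

**(P1)** [23, Chap. V, Thm. 8.1, with the Schauder estimates of Chap. IV]. Let $a$, $b$, $q_0$ be smooth and bounded with all their derivatives, with $\inf a>0$. Then $\partial_\sigma q=a(q)\Delta q+b(\xi,q,Dq)$, $q(0,\cdot)=q_0$, has on each strip $[0,S]\times\mathbb R^N$ a solution that is bounded with all its derivatives.

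**(P2)** [23, Chap. IV, interior $L^p$ and Schauder estimates]. Let $\|\cdot\|_*$ be the Hölder norm of exponent $1/2$ for the parabolic distance $|y-y'|+|s-s'|^{1/2}$. Let $q$ be a smooth solution of $\partial_sq-a\Delta q=f$ in a cylinder $(-R^2,0]\times B(0,R)$. On any smaller cylinder of this form,

$$\|q\|_*+\|Dq\|_*\le C(\|q\|_\infty+\|f\|_\infty),\qquad\|D^2q\|_*\le C(\|q\|_\infty+\|f\|_*).$$

The norms on the right are taken on the larger cylinder. The constant depends only on $N$, the two radii, $\inf a>0$ and $\|a\|_*$.

**(P3)** (Maximum principle.) Let $q$ be smooth and bounded above on a strip, and nonpositive at the initial time. If $\partial_\sigma q\le a\Delta q+b\cdot Dq$ on $\{q>0\}$, with $a\ge0$ and $b$ bounded, then $q\le0$.

For $0<\varepsilon<1$, mollify $w_0$ at scale $\varepsilon$, multiply by $1-\varepsilon$ and add $\varepsilon$. The resulting function $w_0^\varepsilon$ is 1-Lipschitz, has bounded derivatives of all orders, takes values in $[\varepsilon,1]$, and satisfies $|w_0^\varepsilon-w_0|\le2\varepsilon$.

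**Lemma 4.1.** *Equation (3.5) with datum $w_0^\varepsilon$ has a solution $w^\varepsilon$ on $[0,1/\varepsilon]\times\mathbb R^N$, bounded with all its derivatives, such that*

$$
\varepsilon e^{-3\sigma}\le w^\varepsilon\le1,\qquad|Dw^\varepsilon|\le1,\qquad|w^\varepsilon(\sigma,\xi)-w^\varepsilon(\sigma',\xi)|\le7|\sigma-\sigma'|^{1/2}.\tag{4.1}
$$

*Proof.* Let $\delta=\varepsilon e^{-3/\varepsilon}$. By Lemma 3.4(d), we can modify the coefficients of (3.5) outside the range $\delta/2\le w\le2$, $|Dw|\le2$ so that (P1) applies. Let $w$ be the resulting solution. It suffices to prove the first two estimates in (4.1) on any interval $[0,S']$ on which $(w,Dw)$ stays in that range. Indeed $w$ and $Dw$ are uniformly Lipschitz in $\sigma$, so they then never leave it.

*Bounds on $w$.* By Lemma 3.4(a) and (b), $H(\xi,w,Dw)=c_0w+b_0\cdot Dw$ with $1\le c_0\le3$ and $|b_0|\le1$. Apply (P3) to $w-1$ and to $\varepsilon e^{-3\sigma}-w$.

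*Gradient bound.* We use Bernstein's method. The function $p=\frac12|Dw|^2$ satisfies

$$
\begin{aligned}
\partial_\sigma p-\nu w^4\Delta p+(D_PH-2\nu w^2Dw)\cdot Dp={}&-D_\xi H\cdot Dw-\partial_rH\,|Dw|^2\\
&+\nu\big(-w^4|D^2w|^2+4w^3|Dw|^2\Delta w+2w|Dw|^4\big).
\end{aligned}
$$

We have $4w^3|Dw|^2\Delta w\le w^4|D^2w|^2+4Nw^2|Dw|^4$. Where $1\le|Dw|\le2$, Lemma 3.4(e) therefore bounds the right-hand side by

$$-|Dw|^2+\nu(4N+2)|Dw|^4\le\big(-1+\nu(16N+8)\big)|Dw|^2\le0 .$$

By (P3), $p\le\frac12$.

*Modulus in time.* We now have $|\partial_\sigma w-\nu w^4\Delta w|\le5$. For $\theta>0$, apply (P3) on $\{\sigma\ge\sigma_0\}$ to

$$\pm\big(w-w(\sigma_0,\xi_0)\big)-(|\xi-\xi_0|^2+\theta^2)^{1/2}-(5+1/\theta)(\sigma-\sigma_0).$$

With $\theta=\sqrt s$ this gives $|w(\sigma_0+s,\xi_0)-w(\sigma_0,\xi_0)|\le2\sqrt s+5s$. This is enough for $s\le1$, and the case $s\ge1$ is trivial. □

**Lemma 4.2.** *For every $\sigma_1\in(0,1]$ and every multi-index $\beta$ in $(\sigma,\xi)$, there are $C$ and $K$, depending only on $N$, $\beta$ and $\sigma_1$, such that*

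$$|\partial^\beta w^\varepsilon|\le C\,(w^\varepsilon)^{-K}\qquad\text{for }\sigma_1\le\sigma\le1/\varepsilon.$$

*Proof.* Fix $(\sigma_0,\xi_0)$ with $\sigma_0\ge\sigma_1$. Put $r_0=w^\varepsilon(\sigma_0,\xi_0)$ and $\lambda=\sigma_1r_0^4/256$. On $(-1,0]\times B$ consider

$$W(s,y)=w^\varepsilon(\sigma_0+\lambda s,\ \xi_0+\lambda y).$$

By (4.1), $|W-r_0|\le8\sqrt\lambda\le r_0/2$, and $W/r_0$ is 1-Lipschitz for the parabolic distance. Moreover $\partial_sW-a\Delta W=f$, where

$$
a=\frac{256\,\nu}{\sigma_1}\Big(\frac W{r_0}\Big)^4,\qquad f=\frac\nu\lambda W^2|DW|^2-\lambda H\Big(\xi_0+\lambda y,\,W,\,\frac{DW}\lambda\Big).
$$

Thus the constants in (P2) do not depend on $r_0$ or $\varepsilon$.

Call a quantity *tame* if it is bounded by $Cr_0^{-K}$, with constants as in the statement. Regard $a$ and $f$ as functions of $(y,W,DW)$ on the convex set $|W-r_0|\le r_0/2$, $|DW|\le\lambda$. By Lemma 3.4(d), all their derivatives are tame.

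Fix a strictly decreasing sequence of cylinders with radii in $(1/2,1)$. We claim that on the $k$-th cylinder, the spatial derivatives of $W$ of order at most $k$ have tame $\|\cdot\|_*$ norms. For $k=1$ this is the first estimate in (P2).

Assume the claim for $k$, and let $|\beta'|=k-1$. Then

$$
(\partial_s-a\Delta)\,\partial_y^{\beta'}W=\partial_y^{\beta'}f+\big(\partial_y^{\beta'}(a\Delta W)-a\Delta\partial_y^{\beta'}W\big).
$$

The right-hand side involves only derivatives of $W$ of order at most $k$, so its $\|\cdot\|_*$ norm is tame. The second estimate in (P2) gives the claim for $k+1$.

Time derivatives are expressed through spatial ones by the equation, so they are tame too. Undoing the scaling costs only powers of $\lambda^{-1}$. □

**Existence, and proof of Theorem 3.2(ii).** By (4.1), along a sequence $\varepsilon\to0$ the functions $w^\varepsilon$ converge locally uniformly to some $w$. This limit takes values in $[0,1]$, is 1-Lipschitz in $\xi$, and satisfies $w(0,\cdot)=w_0$. Set $u=\Phi(w)$.

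For all $j\ge1$ and $K\ge0$, the function $\Phi^{(j)}(r)\,r^{-K}$ is bounded on $(0,1]$. By Lemma 4.2 and the chain rule, each derivative of $\Phi(w^\varepsilon)$ is therefore bounded on $\{\sigma\ge\sigma_1\}$, independently of $\varepsilon$, $F$ and $\mathcal C$. Hence $\Phi(w^\varepsilon)\to u$ in $C^\infty_{\rm loc}(\{\sigma>0\})$, and $u$ obeys the same bounds.

Equation (3.2a) passes to the limit where $u>0$. At a zero of $u$ with $\sigma>0$, we have $\partial_\sigma u=0$ and $Du=0$ because $u\ge0$. Every term of (3.2a) vanishes there. So $u$ is a classical solution.

Uniqueness and Theorem 3.2(iv) now follow from Theorem A.1. It remains to prove (3.4).

## 5. The zero level set

Let $w=\Psi(u)$ be the limit just constructed. Fix $\sigma_0>0$ and $\xi_0\in\mathbb R^N$, and take $\varepsilon<1/\sigma_0$. The case $\sigma_0=0$ of (3.4) is trivial, since $\omega(0,\cdot)=w_0$.

**Lemma 5.1.** *We have $w(\sigma_0,\xi_0)\le2\,\omega(\sigma_0,\xi_0)$.*

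*Proof.* Let $\delta>\omega(\sigma_0,\xi_0)$, and take an arc satisfying (3.3) with some $r<\delta$. Extend it by constants, which is allowed since $0\in F$, and mollify it at scale $\theta$. By convexity, the smooth arc $\gamma$ so obtained satisfies $\dot\gamma\in F(\gamma,r+2\theta)$. For small $\theta$, and then small $\varepsilon$,

$$\dot\gamma\in F(\gamma,\delta),\qquad w_0^\varepsilon(\gamma(\sigma_0))<\delta,\qquad|\gamma(0)-\xi_0|\le\theta .$$

Consider the barrier

$$\bar w(\sigma,\xi)=2\big(|\xi-\gamma(\sigma_0-\sigma)|^2+\delta^2\big)^{1/2}\ \ge\ |\xi-\gamma(\sigma_0-\sigma)|+\delta .$$

We have $w^\varepsilon<\bar w$ at $\sigma=0$ and for large $|\xi|$. Suppose that the two functions touch at a first time $\sigma\le\sigma_0$, at a point $\xi$. Let $r_1\in(0,1]$ be their common value and $P$ their common gradient, so that $|P|\le1$. Let $V=\dot\gamma(\sigma_0-\sigma)$. Then

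$$
V\in F(\xi,r_1),\qquad\partial_\sigma w^\varepsilon\ge\partial_\sigma\bar w=P\cdot V,\qquad\Delta w^\varepsilon\le\Delta\bar w\le4N/r_1 .
$$

By Lemma 3.4(b), the left-hand side of (3.5) is at least $r_1$. The right-hand side is at most $\nu(4Nr_1^3+r_1^2)<r_1$, a contradiction.

Hence $w^\varepsilon(\sigma_0,\gamma(0))\le2\delta$. Let $\varepsilon\to0$, then $\theta\to0$, then $\delta\downarrow\omega(\sigma_0,\xi_0)$. □

**Lemma 5.2.** *We have $\omega(\sigma_0,\xi_0)\le20\,e^{4\sigma_0}\,w(\sigma_0,\xi_0)$.*

*Proof.* We obtain an almost admissible arc from one sample path of a diffusion. Let $\mathsf B$ be an $N$-dimensional Brownian motion. On $[0,\sigma_0]$ solve

$$
X_s=\xi_0+\int_0^sb_\theta\,d\theta+Z_s,\qquad Z_s=\sqrt{2\nu}\int_0^sY_\theta^2\,d\mathsf B_\theta,
$$

where

$$Y_s=w^\varepsilon(\sigma_0-s,X_s),\qquad b_s=-D_PH\big(X_s,\,Y_s,\,Dw^\varepsilon(\sigma_0-s,X_s)\big).$$

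The coefficients are bounded and Lipschitz by Lemmas 3.4(d) and 4.1. By Itô's formula, (3.5) and Lemma 3.4(e), the drift of $Y$ is

$$
-\partial_\sigma w^\varepsilon+b\cdot Dw^\varepsilon+\nu Y^4\Delta w^\varepsilon=H-D_PH\cdot Dw^\varepsilon-\nu Y^2|Dw^\varepsilon|^2\le3Y .
$$

So $e^{-3s}Y_s$ is a positive supermartingale. Put $\Lambda=4e^{3\sigma_0}Y_0$, and let $\tau$ be the first time at which $Y=\Lambda$, with $\tau=\infty$ if there is none. The maximal inequality gives $\mathbb P(\tau\le\sigma_0)\le1/4$.

Before time $\tau$ we have $Y^4\le\Lambda^2$, because $Y\le\min(1,\Lambda)$. Doob's inequality gives

$$\mathbb E\sup_{s\le\sigma_0}|Z_{s\wedge\tau}|^2\le8\nu N\sigma_0\Lambda^2=\tfrac13\sigma_0\Lambda^2 .$$

Therefore, with probability at least $1-\frac14-\frac13>0$, we have $Y\le\Lambda$ and $|Z|\le\sqrt{\sigma_0}\,\Lambda$ on all of $[0,\sigma_0]$.

Fix such a sample and set $\gamma=X-Z$. Then $\gamma(0)=\xi_0$, and by Lemma 3.4(e),

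$$
\dot\gamma=b\in F(X,4Y)\subset F\big(\gamma,(4+\sqrt{\sigma_0})\Lambda\big),\qquad w_0(\gamma(\sigma_0))\le(1+\sqrt{\sigma_0})\Lambda+2\varepsilon .
$$

Hence

$$\omega(\sigma_0,\xi_0)\le(4+\sqrt{\sigma_0})\Lambda+2\varepsilon\le20\,e^{4\sigma_0}\,w^\varepsilon(\sigma_0,\xi_0)+2\varepsilon .$$

Let $\varepsilon\to0$. □

This proves (3.4), and with it Theorems 3.2 and 3.1.

## 6. Examples and comments

**Example 6.1 (problems not covered by [1]).** Let $\mathcal K$ be any closed set, $\Omega$ any open set, and $\varphi\ge0$ any lower semicontinuous function. Theorem 3.1 applies to the Lagrangian equal to $\frac12|v|^2+\mathbf 1_\Omega(x)$ for $x\in\mathcal K$ and to $+\infty$ otherwise.

It also applies to the Lagrangian equal to $0$ for $v\in G(t,x)$ and to $+\infty$ otherwise, whenever $G$ has closed graph, convex and possibly empty values, and linear growth in $x$. This covers Filippov solutions of discontinuous autonomous systems with linear growth, as well as mixed constraints with convex velocity sets.

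**Example 6.2 (none of the assumptions can simply be dropped).** The conclusion of Theorem 3.1 forces $\vartheta$ to be lower semicontinuous on $[0,T]\times\mathbb R^d$. This can fail if any one assumption is removed.

* For (B1), note that $\vartheta(T,\cdot)=\varphi$.
* For (B2), take $d=2$ and $\varphi=0$. Let $L=0$ if $v=(0,\pm1)$ and $|x_2|\le|x_1|$, and $L=+\infty$ otherwise. For $t<T$, the value $\vartheta(t,(x_1,0))$ is $0$ if $x_1\neq0$ and $+\infty$ if $x_1=0$.
* For (B3), take $L=|v|$, with $\varphi(0)=0$ and $\varphi=+\infty$ elsewhere. Then $\vartheta(t,x)=|x|$ for $t<T$, while $\vartheta(T,x)=+\infty$ for $x\ne0$.

**Remark 6.3.** A smooth function cannot be obtained just by flattening the function $w^g$ of [1] near its zero level. Take $d=1$, $\dot y\in[-1,1]$, $\ell=0$, $\varphi=-|x|$ and $g\equiv-1$. Then $w^g=\max(-|x|-(T-t)-z,\,-1)$, which has a corner at every positive level. The viscosity in (3.2a) is what removes such corners.

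**Remark 6.4.** By (3.4), $\Psi(u)$ is comparable to the least violation of the dynamics and of the target, and $u$ is flat along its zero set. We do not claim that smoothness yields a rate for recovering $\vartheta$ from an approximation of $u$. The infinite horizon and two-player extensions in [1] are not treated here.

## Appendix A. Uniqueness and continuous dependence

Equation (3.2a) is not monotone in $u$, and its diffusion coefficient is not Lipschitz at $u=0$. We show that it is enough to know a gradient bound for one of two solutions.

**Theorem A.1.** *Let $F^1$ and $F^2$ satisfy (F), with $d_H(\operatorname{gr}F^1,\operatorname{gr}F^2)\le\delta$. Let $u_1$ and $u_2$ be classical solutions of the corresponding equations (3.2a). Suppose that $w_i:=\Psi(u_i)\le R$ for some $R\ge1$, and that $w_1$ is 1-Lipschitz in $\xi$. Then*

$$\|w_1(\sigma,\cdot)-w_2(\sigma,\cdot)\|_\infty\le17^{1+24R^2\sigma}\big(\delta+\|w_1(0,\cdot)-w_2(0,\cdot)\|_\infty\big).$$

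*Proof.* Let $H^1$ and $H^2$ be the corresponding Hamiltonians.

*Step 1: removing the zero sets.* For $\varepsilon>0$ let $\chi(r)=\Psi(\Phi(r)+\varepsilon)$. Since $\Psi$ is concave and $\Phi'$ is increasing,

$$r\le\chi(r)\le r+\Psi(\varepsilon),\qquad\chi'(r)=\Phi'(r)/\Phi'(\chi(r))\in[0,1].$$

The function $\tilde w_i=\chi(w_i)=\Psi(u_i+\varepsilon)$ has the regularity of $u_i$, including at the zeros of $u_i$. Dividing (3.2a) by $\Phi'(\tilde w_i)$ gives, everywhere in $\{\sigma>0\}$,

$$
\partial_\sigma\tilde w_i+\mathcal H^i\big(\xi,D\tilde w_i;\,w_i,\,w_i\chi'(w_i)\big)=\nu w_i^4\Delta\tilde w_i+\nu\,\frac{w_i^4}{\tilde w_i^2}\,|D\tilde w_i|^2 .
$$

As $\varepsilon\to0$, we have $r\chi'(r)\to r$ and $r^4/\chi(r)^2\to r^2$ uniformly on $[0,R]$. Indeed the convergence is uniform away from $0$, and these quantities lie in $[0,r]$ and $[0,r^2]$ respectively. By Lemma 3.4(a),

$$
\big|\partial_\sigma\tilde w_i+H^i(\xi,w_i,D\tilde w_i)-\nu w_i^4\Delta\tilde w_i-\nu w_i^2|D\tilde w_i|^2\big|\le o(1)\,(1+|D\tilde w_i|^2),\tag{A.1}
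$$

where $o(1)\to0$ uniformly as $\varepsilon\to0$.

*Step 2: comparing the Hamiltonians.* Let $\{i,j\}=\{1,2\}$. The assumption on the graphs gives $h^j(\eta,r,P)\le h^i(\eta,r+\delta,P)+\delta|P|$. If $r-r'\ge|\xi-\eta|+\delta$, then $\bar B(\eta+r'\zeta,\kappa r'+\delta)\subset\bar B(\xi+r\zeta,\kappa r)$ on the support of $\varrho$. As in Lemma 3.4(c), it follows that

$$
H^j(\eta,r',P)\le H^i(\xi,r,P)+\delta(|P|+r').\tag{A.2}
$$

*Step 3: doubling of variables.* Fix $\sigma_0\ge0$ and let $I=[\sigma_0,\sigma_0+1/(24R^2)]$. Put

$$M_0=\|w_1(\sigma_0,\cdot)-w_2(\sigma_0,\cdot)\|_\infty,\qquad M=\sup_{I\times\mathbb R^N}|w_1-w_2|.$$

We claim that $M\le16(M_0+\delta)$. The theorem follows by iterating this claim.

Suppose that it fails, and choose $i,j$ with $\sup_{I\times\mathbb R^N}(w_i-w_j)=M$. For $0<\beta\le1/4$ define, on $I\times\mathbb R^{2N}$,

$$
\Theta(\sigma,\xi,\eta)=\tilde w_i(\sigma,\xi)-\tilde w_j(\sigma,\eta)-\frac2M|\xi-\eta|^2-6R^2M(\sigma-\sigma_0)-\beta\langle\xi\rangle .
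$$

This function attains its maximum. The term in $\sigma-\sigma_0$ is at most $M/4$, so the maximum exceeds $M/2$ for small $\varepsilon$ and $\beta$. At $\sigma=\sigma_0$, the Lipschitz bound on $\tilde w_1$ gives $\Theta\le M_0+M/8<M/2$. Hence a maximum point $(\sigma,\xi,\eta)$ has $\sigma>\sigma_0$.

Put $P=4(\xi-\eta)/M$, $r_i=w_i(\sigma,\xi)$ and $r_j=w_j(\sigma,\eta)$. At the maximum point,

$$D\tilde w_j=P,\qquad|D\tilde w_i-P|\le\beta,\qquad\partial_\sigma\tilde w_i-\partial_\sigma\tilde w_j\ge6R^2M .$$

One of the two gradients has norm at most $1$. Thus $|P|\le5/4$ and $|\xi-\eta|\le5M/16$. If $\Psi(\varepsilon)\le M/8$, then

$$
|\xi-\eta|+\delta\le\tfrac38M\le r_i-r_j\le M+|\xi-\eta|\le2M .
$$

In particular $0\le r_i^2-r_j^2\le4RM$, and (A.2) gives

$$H^j(\eta,r_j,P)-H^i(\xi,r_i,P)\le RM.$$

The second derivative of $\Theta$ in the direction $(r_i^2e_k,\,r_j^2e_k)$ is nonpositive, where $(e_k)$ is the standard basis. Summing over $k$ yields

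$$
\nu\big(r_i^4\Delta\tilde w_i-r_j^4\Delta\tilde w_j\big)\le\nu N\Big(\frac4M(r_i^2-r_j^2)^2+\beta R^4\Big)\le\tfrac83R^2M+\beta R^4 .
$$

Also $\nu(r_i^2-r_j^2)|P|^2\le RM$. Subtracting the two relations (A.1), we obtain

$$6R^2M\le\tfrac83R^2M+2RM+o(1)\qquad\text{as }\varepsilon,\beta\to0 .$$

This is impossible, since $M>0$ and $R\ge1$. □
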